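# On the Global Optimality of UTILITY: A Counterexample and Short Proofs of What Remains True

Claude

*Autonomous unpublished manuscript*

## Abstract

The UTILITY algorithm of Liu & Zhu (2025) shapes a reward by solving a constrained bi-level problem. It has two stated guarantees: (1) convergence to stationarity, and (2) global optimality for finite spaces and linear shaping rewards. We show that the second guarantee, which is the main theorem of that paper, is false, so it has no proof at full strength. It fails on a three-state MDP even with tabular rewards and a weaker benchmark. We then prove what remains true. First, we give a simpler proof of the stationarity theorem at full strength, with a better rate. Second, we prove two corrected optimality theorems. One adds a small drift to the update, and the other leaves the algorithm unchanged but adds hypotheses.

## 1 Introduction

Reward shaping by constrained bi-level optimization raises two questions: (1) Do the errors of the lower-level solver spoil the upper-level ascent? (2) Does that ascent reach an optimal policy? Liu & Zhu (2025), hereafter LZ, address the first in their Theorem 3 and the second in their Theorem 4. Our references to LZ follow the review version listed in the bibliography.

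**Contribution statement.** We cannot give a simpler proof of LZ's Theorem 4 as stated, because it is false. This paper does three things instead.

First, we prove LZ's Theorem 3 on general state-action spaces and improve its middle-loop error from $\bar N^{-(2-2\bar\eta)}$ to $\bar N^{-2}$ (Theorem 1). The original argument uses ten lemmas and differentiates the hyper-gradient. Ours uses two lemmas, built on the Lipschitz continuity of one bilinear form.

Second, we refute LZ's Theorem 4 under both natural meanings of "linear" and for all step sizes (Theorem 2).

Third, we prove convergence to the best value that the lower level permits, with a modified update (Theorem 3) or under extra hypotheses (Theorem 4). No result of LZ is used without proof.

**Illustrative example.** Take one state and two actions, with rewards $(1,0)$, costs $(0,1)$, and a budget $0<b<1/(1-\gamma)$. LZ's multiplier ranges over $\mathbb R$, so it forces the cumulative cost to equal $b$. Every lower-level policy therefore misses the optimal reward by exactly $b$. This already contradicts the literal theorem. Theorem 2 shows that changing the benchmark does not rescue it.

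## 2 Related works

**Bi-level reinforcement learning.** The algorithm and its gradient formulas are due to LZ. We know of no other proof of their two theorems. Thoma et al. (2024) and Yang et al. (2024) analyze unconstrained entropy-regularized lower levels. Saxena & Aggarwal (2026) allow constraints, but use a different objective and algorithm. Our outer-loop estimate is the usual inexact gradient argument (Ghadimi & Wang, 2018).

**Softmax policy gradient.** Agarwal et al. (2021) prove global convergence for tabular softmax policies. For log-linear bandits, convergence depends on the geometry of the features (Mei et al., 2023; Lin et al., 2025). Our counterexample adapts the three-armed trap of Lin et al. (2025). What we add is that the transitions of an MDP can create this geometry even when the reward is tabular.

**Entropy regularization.** We re-derive standard facts on performance differences (Kakade & Langford, 2002), potential-based shaping (Ng et al., 1999), soft policy iteration (Haarnoja et al., 2017; Cen et al., 2022), and regularization bias (Geist et al., 2019). Our drift is a form of temperature annealing (Smirnova & Dohmatob, 2019), which Müller & Cayci (2024) relate to natural gradient flow. Lemma 3 is analogous to the uniform bound on scaled projections (Stewart, 1989).

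## 3 Problem formulation

This section restates LZ's problem, algorithm, and claim.

Consider an MDP $(\mathcal S,\mathcal A,\gamma,P_0,P,r)$ with bounded reward $r$, bounded cost $c$, and budget $b$. As in LZ's analysis, $\mathcal A$ has finite volume. Policies are stationary and given by densities. We write $\|\cdot\|$ for the supremum norm and $|\cdot|$ for the Euclidean norm.

Let $\psi^\pi$ be the discounted visitation measure, of mass $1/(1-\gamma)$. For bounded $f$, let $J_f(\pi)=\int f\,d\psi^\pi$, and let $A_f^\pi=Q_f^\pi-V_f^\pi$ be its advantage function. The causal entropy is $H(\pi)=-\int\log\pi\,d\psi^\pi$.

Given shaping rewards $r_\theta$ with $\theta\in\mathbb R^d$, the dual function is
$$G(\lambda;\theta)=\max_\pi\{J_{r_\theta}(\pi)+H(\pi)-\lambda(J_c(\pi)-b)\}.$$
The maximum is attained by a soft policy $\pi_{\lambda;\theta}$ (Appendix A). The goal is to maximize
$$F(\theta)=J_r(\pi_\theta),\quad\text{where }\pi_\theta=\pi_{\lambda^*(\theta);\theta},\quad\lambda^*(\theta)=\arg\min_{\lambda\in\mathbb R}G(\lambda;\theta).$$

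Define
$$\langle f,h\rangle_\pi=\int A_f^\pi A_h^\pi\,d\psi^\pi,\qquad \kappa_\pi(f)=\frac{\langle f,c\rangle_\pi}{\langle c,c\rangle_\pi},\qquad \Gamma_\pi(f,h)=\langle f-\kappa_\pi(f)c,\,h\rangle_\pi .$$
The form $\Gamma_\pi$ is symmetric and bilinear, and
$$\Gamma_\pi(f,f)=\min_{k\in\mathbb R}\langle f-kc,f-kc\rangle_\pi\ge0,\quad\text{with minimizer }k=\kappa_\pi(f).\tag{1}$$

**The inner loop.** Run soft policy iteration for the reward $r_\theta-\lambda c$, starting from a fixed policy $\pi_0$ of bounded entropy.

**The middle loop.** From a fixed $\lambda_0$, set $\lambda_{k+1}=\lambda_k-\alpha_k(b-J_c(\tilde\pi_k))$, where $\tilde\pi_k$ results from $k+1$ inner steps at $\lambda_k$. Here $\alpha_k=(k+1)^{-\bar\eta}$ with $\bar\eta\in(1/2,1)$. Let $\hat\lambda(\theta)=\bar N^{-1}\sum_{k<\bar N}\lambda_k$, and let $\hat\pi_\theta$ result from $\bar N-1\ge1$ inner steps at $\hat\lambda(\theta)$.

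**The outer loop.** Set $\theta_{n+1}=\theta_n+\beta_ng_{\theta_n}$, where $\beta_n\ge0$ and $g_\theta=\Gamma_{\hat\pi_\theta}(\nabla r_\theta,r)$ coordinatewise. This is LZ's update, because advantages have mean zero and hence $\langle f,h\rangle_\pi=\int A_f^\pi Q_h^\pi\,d\psi^\pi$.

**Assumption 1** (LZ). *(i) $r_\theta$ is uniformly bounded. (ii) $\nabla_\theta r_\theta$ and $\nabla^2_\theta r_\theta$ are uniformly bounded.*

**Assumption 2.** *For some $\theta$, the function $G(\cdot;\theta)$ has a unique minimizer.*

LZ's statements presuppose Assumption 2, since otherwise $\lambda^*$ is undefined. Assumptions 1(ii) and 2 are in force throughout.

**The optimality claim.** Let $J_r^*=\max_\pi J_r(\pi)$, and let $\bar L$ be a Lipschitz constant of $\nabla F$. LZ's Theorem 4 asserts that for finite spaces, linear $r_\theta$, and $\beta_n\le\min\{(1-\gamma)^3/8,1/\bar L\}$,
$$\lim_{N\to\infty}\lim_{\bar N\to\infty}J_r(\hat\pi_{\theta_N})=J_r^*.\tag{2}$$

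Their shaping reward takes the inputs $r$ and $w=r-\hat r$, where $\hat r$ is a reward learned from the original agent. "Linear" can mean either of the following classes, the second of which appears in their Appendix E.1:
$$\text{(L1)}\quad r_\theta=\theta^{(1)}r+\theta^{(2)}w,\qquad\qquad\text{(L2)}\quad r_\theta(s,a)=r(s,a)+\theta(s,a)w(s,a).$$

## 4 Theoretical analysis

This section states the results. Subsection 4.1 treats stationarity, Subsection 4.2 refutes (2), and Subsection 4.3 repairs it. All proofs are in Appendix B.

### 4.1 Convergence of the three loops

Let $\Pi_b=\{\pi:J_c(\pi)=b\}$ and $J_b^*=\sup_{\pi\in\Pi_b}J_r(\pi)$.

**Lemma 1** (the exact lower level). *For every $\theta$, the minimizer $\lambda^*(\theta)$ exists and is unique, and $\pi_\theta$ maximizes $J_{r_\theta}+H$ over $\Pi_b$. Both $\lambda^*$ and $F$ are continuously differentiable, with*
$$\nabla\lambda^*(\theta)=\kappa_{\pi_\theta}(\nabla r_\theta),\qquad\nabla F(\theta)=\Gamma_{\pi_\theta}(\nabla r_\theta,r).$$

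**Lemma 2** (convergence of the inner and middle loops). *For each $B$, uniformly over $\theta$ with $\|r_\theta\|\le B$,*
$$|\hat\lambda(\theta)-\lambda^*(\theta)|+|J_r(\hat\pi_\theta)-F(\theta)|+|g_\theta-\nabla F(\theta)|=O(1/\bar N).$$

**Theorem 1** (convergence of the outer loop). *Under Assumption 1, with $\beta_n=(n+1)^{-\eta}$ and $\eta\in(1/2,1)$,*
$$\frac1N\sum_{n<N}|\nabla F(\theta_n)|^2=O\Big(\frac1{N^{1-\eta}}+\frac1{\bar N^{2}}\Big).$$

Theorem 1 implies LZ's Theorem 3, whose bound is $O(N^{-(1-\eta)}+\bar N^{-(2-2\bar\eta)}+\gamma^{2\bar N})$.

Lemma 2 also identifies the inner limit in (2). The field $g_\theta$ converges locally uniformly to the continuous field $\nabla F$. By induction on $n$, the iterates therefore converge, as $\bar N\to\infty$, to those of
$$\theta_{n+1}=\theta_n+\beta_n\nabla F(\theta_n).\tag{3}$$
From here on, $\theta_n$ denotes these limiting iterates, so the inner limit in (2) equals $F(\theta_N)$.

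### 4.2 Why the outer loop is non-optimal

Lemma 1 gives
$$F(\theta)\le J_b^*\le\sup\{J_r(\pi):J_c(\pi)\le b\}\le J_r^*.$$
The outer loop can miss even the smallest of these three benchmarks.

**Theorem 2** (non-optimality of the outer loop). *There is an instance with three states, four actions, $\|r\|=1$, uniform $P_0$, and $|w|\equiv1$ with the following property. For every $b\in(0,1/12)$, either class (L1) or (L2), and all step sizes $\beta_n\ge0$, the iterates started from $r_{\theta_0}=0$ satisfy*
$$F(\theta_n)\le J_b^*-\tfrac1{20}\quad\text{and}\quad\lambda^*(\theta_n)>0\qquad\text{for all }n.$$

Since $|w|\equiv1$, class (L2) contains every reward function. Since the multipliers are positive, the same policies solve the lower-level problem with the inequality constraint $J_c\le b$.

LZ's proof regards $\pi_\theta$ as a softmax policy and invokes Agarwal et al. (2021). That theorem concerns gradient ascent in the logits. Ascent in $\theta$ follows a different trajectory, for which increasing values and vanishing gradients do not imply optimality.

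### 4.3 Restoring optimality

**Assumption 3.** *The spaces are finite, $r_\theta=u_0+\theta\cdot\phi$ for fixed functions $u_0$ and $\phi$, and $v\cdot\phi=r$ for some $v\in\mathbb R^d$.*

Class (L1) has this form with $v=(1,0)$. Class (L2) has it with $v=r/w$ whenever $w$ has no zeros. Linear rewards are unbounded in $\theta$, so the existence of $\bar L$ needs its own proof.

**Lemma 3** (uniform bounds). *For finite spaces, there is a constant $K$, depending only on the MDP and $c$, such that for every $f$ and every strictly positive $\pi$,*
$$|\kappa_\pi(f)|\le K\|f\|,\qquad|\Gamma_\pi(f,r)|\le K\|f\|\,\Gamma_\pi(r,r).$$
*Under Assumption 3, $\nabla F$ has a finite Lipschitz constant $\bar L$.*

The first repair adds a drift $\delta_nv$, with $\delta_n\ge0$, to the outer update and hence to (3).

**Theorem 3** (optimality with drift). *Suppose Assumption 3 holds and $\beta_n\le1/\bar L$. For every $\theta_0$ there is a constant $C$ such that, whenever the denominator is positive,*
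$$0\le J_b^*-F(\theta_N)\le C\,\frac{1+\big(\sum_{n<N}\beta_n\big)^{1/2}}{\sum_{n<N}\delta_n}.$$
*In particular, any constant drift $\delta_n=\delta>0$ gives error $O(N^{-1/2})$.*

The drift anneals the entropy term, and the gradient steps travel too short a distance to undo it. The second repair keeps LZ's update.

**Theorem 4** (optimality of the unchanged outer loop). *Suppose Assumption 3 holds, $\beta_n\le1/\bar L$, and $\sum_n\beta_n=\infty$. There are $\Delta,\varepsilon>0$, depending only on the MDP, $c$, and $b$, such that the following hold for (3).*

*(i) $F(\theta_N)\to J_b^*$ if and only if $F(\theta_n)>J_b^*-\Delta$ for some $n$.*

*(ii) This happens if $\theta_0=\theta+tv$ with $t>(2\|r_\theta\|+\log|\mathcal A|)/((1-\gamma)\Delta)$.*

*(iii) It happens from every $\theta_0$ in class (L1), provided $w$ is scaled so that $\|w\|\le\varepsilon$.*

If some optimal policy has cost exactly $b$, then $J_b^*=J_r^*$, and these convergence results give the conclusion (2). Otherwise $F\le J_b^*<J_r^*$ for every $\theta$, so no rule for updating $\theta$ can give it.

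## 5 Conclusion

The global optimality theorem for UTILITY is false, while its stationarity theorem has a short proof and a better rate. Convergence to $J_b^*$ is restored by a drift, a warm start, or a sufficiently small shaping feature. A limitation is that the thresholds in Theorem 4 depend on the instance, and we do not estimate them.

## A Notions and notations

The constant $C$ may change from line to line. Write $(PV)(s,a)=\int V(s')P(ds'|s,a)$ and $d(\pi,\pi')=\sup_s\int|\pi-\pi'|\,da$. Note that $d(\pi,\pi')\le2\|\log\pi-\log\pi'\|$.

**Performance difference.** For bounded $V$, telescoping gives $J_{V-\gamma PV}(\pi')=E_{P_0}V$. Taking $V=V_f^\pi$ yields
$$J_f(\pi')-J_f(\pi)=\int A_f^\pi\,d\psi^{\pi'}.\tag{4}$$
Since $A_f^\pi(s,\cdot)$ has mean zero under $\pi$, the right side is $O(\|f\|\,d(\pi,\pi'))$. This holds for every initial distribution, so it also bounds the changes in $V_f$ and $A_f$. Hence
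$$|J_f(\pi')-J_f(\pi)|\le C\|f\|\,d(\pi,\pi'),\qquad|\langle f,h\rangle_{\pi'}-\langle f,h\rangle_\pi|\le C\|f\|\|h\|\,d(\pi,\pi').\tag{5}$$

**Soft policies.** For bounded $u$, the map $\mathcal T_uQ=u+\gamma P\log\int e^Q\,da$ is a monotone $\gamma$-contraction. Let $Q[u]$ be its fixed point, and put $V[u]=\log\int e^{Q[u]}da$ and $\pi[u]=e^{Q[u]-V[u]}$. Both $\|Q[u]\|$ and $\|\log\pi[u]\|$ are at most $C(1+\|u\|)$.

Since $u=\log\pi[u]+V[u]-\gamma PV[u]$, telescoping gives
$$J_u(\pi)+H(\pi)=E_{P_0}V[u]-\int\log\frac{\pi}{\pi[u]}\,d\psi^\pi .$$
Relative entropy is nonnegative, so $\pi[u]$ maximizes $J_u+H$. We set $\pi_{\lambda;\theta}=\pi[r_\theta-\lambda c]$.

**Perturbing the reward.** Let $\pi=\pi[u]$ and $\|h\|\le1$. From $\log E e^X=EX+O(\|X\|^2)$ we get
$$\log\int e^{Q[u]+Q_h^\pi}da=V[u]+V_h^\pi+O(\|h\|^2).$$
Thus $\mathcal T_{u+h}$ moves $Q[u]+Q_h^\pi$ by $O(\|h\|^2)$. By contraction, this function is within $O(\|h\|^2)$ of $Q[u+h]$. Therefore
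$$\pi[u+h]=\pi\cdot\big(1+A_h^\pi+O(\|h\|^2)\big),$$
with constants depending only on $\gamma$.

Put $q(s)=E_{a\sim\pi(\cdot|s)}[A_f^\pi A_h^\pi]$. For $\pi'=\pi[u+h]$, the right side of (4) is then $J_q(\pi')+O(\|f\|\|h\|^2)$. By (5), replacing $J_q(\pi')$ with $J_q(\pi)=\langle f,h\rangle_\pi$ adds an error of the same order. We obtain
$$d(\pi[u+h],\pi)\le C\|h\|,\qquad J_f(\pi[u+h])=J_f(\pi)+\langle f,h\rangle_\pi+O(\|f\|\|h\|^2).\tag{6}$$
The first bound extends to all $h$ because $d\le2$.

## B Proof

### B.1 Proof of Lemma 1

As a maximum of affine functions, $G(\cdot;\theta)$ is convex and has the subgradient $b-J_c(\pi_{\lambda;\theta})$. By (6), this subgradient is differentiable in $\lambda$, so
$$G'=b-J_c(\pi_{\lambda;\theta}),\qquad G''=\langle c,c\rangle_{\pi_{\lambda;\theta}}.$$

Evaluate $G'$ on both sides of the minimizer in Assumption 2. This gives two fixed soft policies $\pi^\pm$ and a number $\mu>0$ with $\pm(J_c(\pi^\pm)-b)\ge\mu$. Using them in the definition of $G$ shows, for every $\theta$, that $G(\lambda;\theta)\ge\mu|\lambda|-C(1+\|r_\theta\|)$. Also $G(0;\theta)\le C(1+\|r_\theta\|)$. So a minimizer exists, and every minimizer satisfies
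$$|\lambda^*(\theta)|\le C(1+\|r_\theta\|).\tag{7}$$

Next suppose $\|\log\pi\|\le B$. Then $\pi^\pm\le M\pi$ for some $M=M(B)\ge1$. The law of the first $T$ steps under $\pi^\pm$ is thus at most $M^T$ times their law under $\pi$. Applying (4) to each of $\pi^\pm$ gives
$$2\mu\le J_c(\pi^+)-J_c(\pi^-)\le2M^T\int|A_c^\pi|\,d\psi^\pi+C\gamma^T .$$
Fix $T$ with $C\gamma^T\le\mu$. Cauchy–Schwarz now gives
$$\|\log\pi\|\le B\ \Longrightarrow\ \langle c,c\rangle_\pi\ge\tau(B)>0.\tag{8}$$

Hence $G''>0$, and $\lambda^*(\theta)$ is the unique root of $J_c(\pi_{\lambda;\theta})=b$. The policy $\pi_\theta$ lies in $\Pi_b$ and maximizes the Lagrangian, which equals $J_{r_\theta}+H$ on $\Pi_b$.

By (5) and (6), the map $(\lambda,\theta)\mapsto J_f(\pi_{\lambda;\theta})$ has the continuous partial derivatives $-\langle f,c\rangle_{\pi_{\lambda;\theta}}$ and $\langle f,\nabla r_\theta\rangle_{\pi_{\lambda;\theta}}$. The implicit function theorem with $f=c$ gives $\nabla\lambda^*$, and the chain rule with $f=r$ gives $\nabla F$. ∎

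### B.2 Proof of Lemma 2

**The inner loop.** Let $u=r_\theta-\lambda c$ and $\mathcal T^\pi Q=u+\gamma P\int\pi\,(Q-\log\pi)\,da$. The soft Q-function $Q_k$ of $\pi_k$ is the fixed point of $\mathcal T^{\pi_k}$, and $\pi_{k+1}\propto e^{Q_k}$.

Jensen's inequality gives $\mathcal T^\pi Q\le\mathcal T_uQ$, with equality when $\pi\propto e^Q$. Thus $Q_k\le\mathcal T_uQ_k=\mathcal T^{\pi_{k+1}}Q_k$. Iterating these two monotone contractions gives $Q_k\le Q[u]$ and $\mathcal T_uQ_k\le Q_{k+1}$. Therefore $\mathcal T_u^kQ_0\le Q_k\le Q[u]$, and
$$\|\log\pi_k-\log\pi[u]\|\le2\|Q_{k-1}-Q[u]\|\le C\gamma^k(1+\|u\|)\qquad(k\ge1).\tag{9}$$

**The middle loop.** Constants may now depend on $B$. The increments of $\lambda_k$ are bounded, so $|\lambda_k|\le C(k+1)$. By (5) and (9), the $k$-th gradient error is at most $\xi_k=C(k+1)\gamma^k$.

Let $e_k=|\lambda_k-\lambda^*|$. By the mean value theorem, $G'(\lambda_k)=m_k(\lambda_k-\lambda^*)$, where $m_k\in(0,C]$ is an intermediate value of $G''$. Beyond a fixed index we have $\alpha_km_k\le1$, and so
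$$e_{k+1}\le(1-\alpha_km_k)e_k+\xi_k .$$

Together with (7), this bounds $e_k$ uniformly. Then (8) gives $m_k\ge\tau>0$. Since $\bar\eta<1$, beyond another fixed index we have $(k+1)\alpha_k\tau\ge2$, and so
$$e_k\le ke_k-(k+1)e_{k+1}+(k+1)\xi_k .$$
Telescoping yields $\sum_ke_k\le C$. Hence $|\hat\lambda-\lambda^*|\le C/\bar N$.

**The outputs.** By (6) and (9), $d(\hat\pi_\theta,\pi_\theta)\le C/\bar N$, and both policies have uniformly bounded logarithms. On such policies, (5) and (8) show that $J_r(\pi)$ and $\Gamma_\pi(\nabla r_\theta,r)$ are Lipschitz in $\pi$. This gives the remaining two bounds. ∎

### B.3 Proof of Theorem 1

By Assumption 1(i) and (7), $\|\log\pi_\theta\|$ is uniformly bounded. By (8), $\nabla\lambda^*$ is bounded, so $\theta\mapsto\pi_\theta$ is Lipschitz by (6). It follows from (5), (8), and Assumption 1(ii) that $\nabla F$ is bounded and Lipschitz.

Lemma 2 and the inequality $2x\cdot y\ge|x|^2-|x-y|^2$ now give
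$$\frac{F(\theta_{n+1})-F(\theta_n)}{\beta_n}\ge\nabla F(\theta_n)\cdot g_{\theta_n}-C\beta_n\ge\tfrac12|\nabla F(\theta_n)|^2-\frac C{\bar N^2}-C\beta_n .$$
Sum over $n<N$. Since $F$ is bounded and $1/\beta_n$ increases, summation by parts bounds the left side by $C/\beta_{N-1}=CN^\eta$. Also $\sum_{n<N}\beta_n\le CN^{1-\eta}\le CN^\eta$. Dividing by $N$ finishes the proof. ∎

### B.4 Proof of Theorem 2

**The instance.** The states are $o,x,y$, with $x$ and $y$ absorbing, and $P_0$ is uniform. Let $\gamma=0.99$ and $m=\gamma/(1-\gamma)=99$. At $o$, action $a$ earns $\rho_a$. It then leads to $x$ with probability $(1+\sigma_a)/2$, and to $y$ otherwise.

| $a$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\rho_a$ | $1$ | $4/5$ | $0$ | $-1$ |
| $\sigma_a$ | $-1/8$ | $1/2$ | $0$ | $1$ |

The reward at $x$ and $y$ is zero. Let $w=1$ at $o$ and $x$, and $w=-1$ at $y$. Let $c$ be the indicator of $(o,4)$.

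These data fit LZ's framework. Take the original agent to be soft-optimal for $\hat r=r-w$. Since $Q_r^\pi(o,a)=\rho_a$ for every $\pi$, its most misleading pair is $(o,4)$.

**The objective.** For $s\in\{x,y\}$, the soft value is $\ell_s/(1-\gamma)$, where $\ell_s=\log\sum_ae^{r_\theta(s,a)}$. Therefore
$$\pi_{\lambda;\theta}(a|o)\propto\exp\big(z_a-\lambda\mathbb 1\{a=4\}\big),\qquad z_a=r_\theta(o,a)+\tfrac m2\sigma_a(\ell_x-\ell_y).$$
As $\lambda$ increases, $J_c=\pi_{\lambda;\theta}(4|o)/3$ decreases strictly from $1/3$ to $0$. So Assumption 2 holds and $\pi_\theta(4|o)=3b$.

Let $p$ be the softmax of $(z_1,z_2,z_3)$, and let $\bar\rho=\sum_{a\le3}p_a\rho_a$. Then
$$F=(\tfrac13-b)\bar\rho-b,\qquad J_b^*-F=(\tfrac13-b)(1-\bar\rho).\tag{10}$$
Put $h_a=p_a(\rho_a-\bar\rho)$ for $a\le3$, and $h_4=0$. Then $\sum_ah_a=0$ and $\nabla F=(\frac13-b)\sum_ah_a\nabla z_a$.

**One step.** Write $\tilde\beta=\beta_n(\frac13-b)$. We claim that, apart from a term independent of $a$, one step of (3) changes $z_a$ by
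$$\tilde\beta\,\big(\zeta_a+\nu\,\sigma_a\,(\sigma\cdot h)\big),\tag{11}$$
where $\zeta_a$ and $\nu$ are as follows.

- In (L1), $z_a=\theta^{(1)}\rho_a+\theta^{(2)}(1+m\sigma_a)$. This gives (11) with $\zeta_a=\rho_a(\rho\cdot h)$ and $\nu=m^2$.
- In (L2), $w^2=1$, so the step adds $\tilde\beta h_a$ to $r_\theta(o,a)$. Suppose $r_\theta(x,\cdot)$ and $r_\theta(y,\cdot)$ are constant, as they are initially. The step adds $\tilde\beta m(\sigma\cdot h)/8$ to every entry of the first and subtracts it from every entry of the second, so they stay constant. This gives (11) with $\zeta_a=h_a$ and $\nu=m^2/8$.

In both cases $\nu>192$.

**The invariant.** We prove by induction that
$$z_1\le z_3\le z_2\le z_4 .$$
Initially all $z_a$ are zero. If the ordering holds, then $p_1\le p_3\le p_2$, so
$$0\le h_1=p_1\big(\tfrac15p_2+p_3\big)\le\tfrac65p_1p_2,\qquad h_2=\tfrac15p_2(4p_3-p_1)\ge\tfrac35p_1p_2 .$$
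Thus $0\le h_1\le2h_2$. It follows that $\sigma\cdot h=h_2/2-h_1/8\ge h_2/4$, and that $|\zeta_a|\le h_1+h_2\le3h_2$ in both classes.

The sequence $\sigma_1,\sigma_3,\sigma_2,\sigma_4$ increases in steps of at least $1/8$. By (11), each consecutive gap in the ordering therefore changes by at least $\tilde\beta(\nu/32-6)h_2\ge0$. This completes the induction.

At every iterate $h_2\ge0$, which means $\bar\rho\le4/5$. By (10), $J_b^*-F\ge\frac14\cdot\frac15=\frac1{20}$. Finally, $z_4$ is the largest logit, so $\pi_{0;\theta_n}(4|o)\ge1/4>3b$. Hence $\lambda^*(\theta_n)>0$. ∎

### B.5 Proof of Lemma 3

Let $q\ge0$, and let $T_s$ be the first hitting time of $s$ under $\pi$. The strong Markov property gives $\psi^\pi(s)\le E[\gamma^{T_s}]/(1-\gamma)$ and $E[\gamma^{T_s}]V_q^\pi(s)\le J_q(\pi)$. Therefore
$$\int Q_q^\pi\,d\psi^\pi=\sum_s\psi^\pi(s)V_q^\pi(s)\le\frac{|\mathcal S|}{1-\gamma}J_q(\pi).\tag{12}$$

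**A local bound.** Fix any policy $\bar\pi$, possibly with zeros, and any function $\bar h$. Put $\bar A=A_{\bar h}^{\bar\pi}$. The difference $\bar h-\bar A$ has the form $V-\gamma PV$, so its advantage is zero under every policy.

For $(\pi,h)$ near $(\bar\pi,\bar h)$, continuity keeps $A_h^\pi$ away from zero at the finitely many pairs where $\bar A\ne0$. Thus $|\bar A|\le C(A_h^\pi)^2$ at every pair. On this neighborhood, (12) gives
$$|\langle f,\bar h\rangle_\pi|=\Big|\int A_f^\pi Q_{\bar A}^\pi\,d\psi^\pi\Big|\le C\|f\|J_{|\bar A|}(\pi)\le C\|f\|\langle h,h\rangle_\pi.\tag{13}$$

**The two uniform bounds.** Take $h=\bar h=c$, and cover the compact set of policies by finitely many such neighborhoods. This gives $|\kappa_\pi(f)|\le K\|f\|$.

Next cover the compact set $\{(\pi,r-kc):|k|\le K\|r\|\}$ in the same way. Given a positive $\pi$, let $h=r-\kappa_\pi(r)c$, and choose a neighborhood containing $(\pi,h)$, with center $(\bar\pi,r-\bar kc)$. Since $f-\kappa_\pi(f)c$ is orthogonal to $c$, (13) and (1) give
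$$|\Gamma_\pi(f,r)|=|\langle f-\kappa_\pi(f)c,\ r-\bar kc\rangle_\pi|\le C\|f\|\,\Gamma_\pi(r,r).$$
Enlarging $K$ proves the second bound.

**Smoothness.** The minimum in (1) may be restricted to $|k|\le K\|f\|$. By (5), $\Gamma_\pi(f,f)$ is then a minimum of uniformly Lipschitz functions of $\pi$, so it is Lipschitz on positive policies. By polarization, so is $\Gamma_\pi(\phi,r)$. Finally, $\nabla\lambda^*=\kappa_{\pi_\theta}(\phi)$ is bounded, so $\theta\mapsto\pi_\theta$ is Lipschitz by (6). Hence $\nabla F$ is Lipschitz. ∎

### B.6 Proof of Theorem 3

Compare $\pi_\theta$, which maximizes $J_{r_\theta}+H$ over $\Pi_b$, with a policy attaining $J_b^*$. Write $r_\theta=tr+(r_\theta-tr)$ and use $0\le H\le\log|\mathcal A|/(1-\gamma)$. For every $t>0$, this gives
$$0\le J_b^*-F(\theta)\le\frac{2\|r_\theta-tr\|+\log|\mathcal A|}{(1-\gamma)\,t}.\tag{14}$$

Since $v\cdot\nabla F=\Gamma_{\pi_\theta}(r,r)\ge0$ everywhere, moving along $v$ never decreases $F$. Smoothness and $\beta_n\le1/\bar L$ therefore give
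$$F(\theta_{n+1})\ge F\big(\theta_n+\beta_n\nabla F(\theta_n)\big)\ge F(\theta_n)+\tfrac{\beta_n}2|\nabla F(\theta_n)|^2.\tag{15}$$

As $F$ is bounded, $\sum_n\beta_n|\nabla F(\theta_n)|^2\le C$. With $t=\sum_{n<N}\delta_n$, Cauchy–Schwarz yields
$$|\theta_N-tv-\theta_0|\le\sum_{n<N}\beta_n|\nabla F(\theta_n)|\le C\Big(\sum_{n<N}\beta_n\Big)^{1/2}.$$
Since $r_{\theta_N}-tr=r_{\theta_N-tv}$, the theorem follows from (14). ∎

### B.7 Proof of Theorem 4

Call $\bar\pi\in\Pi_b$ *flat* if $J_r(\pi)=J_r(\bar\pi)$ for every $\pi\in\Pi_b$ with $\operatorname{supp}\psi^\pi\subseteq\operatorname{supp}\psi^{\bar\pi}$. The value of a flat policy is determined by its support, so there are finitely many such values. Choose $\Delta>0$ so that none lies in $(J_b^*-\Delta,J_b^*)$.

(i) By (15) with $\delta_n=0$, the values $F(\theta_n)$ increase to a limit. Since $\sum_n\beta_n=\infty$, the gradients tend to zero along a subsequence. By compactness and Lemma 3, we may pass to a further subsequence along which $\pi_{\theta_n}\to\bar\pi\in\Pi_b$ and $\kappa_{\pi_{\theta_n}}(r)\to\bar k$. Along it, (1) gives
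$$\langle r-\bar kc,\ r-\bar kc\rangle_{\bar\pi}=\lim v\cdot\nabla F(\theta_n)=0 .$$
So $A^{\bar\pi}_{r-\bar kc}$ vanishes on $\operatorname{supp}\psi^{\bar\pi}$. All policies in $\Pi_b$ have the same cost, so (4) shows that $\bar\pi$ is flat. The limit of $F(\theta_n)$ is $J_r(\bar\pi)$, which must therefore equal $J_b^*$ or be at most $J_b^*-\Delta$. This proves (i).

(ii) Inequality (14) gives $F(\theta_0)>J_b^*-\Delta$, so (i) applies.

(iii) Choose $\varepsilon>0$ with $2K\varepsilon^2<(1-\gamma)\Delta$. We have $\partial_1F\ge0$, and Lemma 3 gives $|\partial_2F|\le K\varepsilon\,\partial_1F$. So $\theta_n^{(1)}$ is nondecreasing and
$$|\theta_n^{(2)}-\theta_0^{(2)}|\le K\varepsilon\,\big(\theta_n^{(1)}-\theta_0^{(1)}\big).$$

If $\theta_n^{(1)}\to\infty$, then (14) with $t=\theta_n^{(1)}$ gives
$$\lim_n\big(J_b^*-F(\theta_n)\big)\le\frac{2K\varepsilon^2}{1-\gamma}<\Delta,$$
and (i) applies.

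Otherwise $\theta_n$ is bounded, so by (7) the flat policy $\bar\pi$ from (i) is strictly positive. Its visitation support then contains that of every policy. Hence $J_r$ is constant on $\Pi_b$, and $F\equiv J_b^*$. ∎
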